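# Compressing Continuous Denoising Autoencoders of Small Ridgelet Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of layers needed to realize an infinitely deep denoising autoencoder (DAE) is studied. Let the data in $\mathbb R^m$ have a finite second moment, and let the largest and smallest noise levels differ by a factor polynomial in $m$. Suppose that, at each noise level and for each accuracy $\varepsilon$, the optimal DAE is approximated by a network with one hidden layer and ridgelet norm polynomial in $m/\varepsilon$. We prove that the continuous DAE, also known as the probability flow, is then computed by $\operatorname{polylog}m$ layers of quasi-polynomial norm with skip connections. The error is inverse polynomial on all but an inverse-polynomial fraction of inputs. If the approximation is assumed only at the accuracy $m^{-Cr}$, the output distribution can still be sampled within total variation $1/m$ by $m^{1/r}\operatorname{polylog}m$ evaluations. For general data, nearly $\sqrt m$ evaluations are known to be necessary. Both results follow from a regularity theorem: an optimal DAE that is close to such a shallow network is close to a polynomial of polylogarithmic degree in the noise.

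## 1 Introduction

A denoising autoencoder (DAE) learns to recover a data point from a corrupted copy [Vincent et al., 2008]. Sonoda and Murata [2016, 2019] treated it as a transportation map and introduced an infinitely deep version, the continuous DAE, which moves the data distribution along the backward heat equation. The same dynamics is now used for generation under the name of probability flow [Song et al., 2021].

Their aim was to explain the role of depth. In their model every step is a network with one hidden layer, described by its ridgelet transform. They also noted that the entire flow can be rewritten as a single ridgelet integral. That identity gives no bound on the size of the resulting network, so it leaves a quantitative question: *if every layer is a shallow network of moderate norm, how many layers are really needed?*

One might expect the answer to be "many." Compositions of small networks cannot in general be made much shallower [Telgarsky, 2016]. Moreover, sampling from general data requires $\widetilde\Omega(\sqrt m)$ evaluations of a polynomially accurate denoiser [Xun and Price, 2026].

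We show that polylogarithmically many layers suffice. Assume that the ratio of the extreme noise levels is polynomial in $m$.

- If the optimal DAEs have shallow approximations of norm $\operatorname{poly}(m/\varepsilon)$ for every $\varepsilon$, then $\operatorname{polylog}m$ layers of quasi-polynomial norm reproduce the continuous DAE on almost all inputs (Theorem 5.1).
- If such approximations exist only for $\varepsilon=m^{-Cr}$, then $m^{1/r}\operatorname{polylog}m$ evaluations reproduce its output distribution (Theorem 5.2).

Nothing else is assumed of the data except a finite second moment. The norm enters the depth only through its logarithm.

The proof rests on two observations. First, an optimal DAE is very smooth along every *fixed* direction, whatever the data may be, and a hidden unit sees only one fixed direction. A shallow network therefore has almost no correlation with the part of the DAE that has high degree in the noise. If the network fits the DAE, that part must be nearly absent.

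Second, this degree controls the dynamics. Because the DAE is a conditional expectation, both its Jacobian and its time derivatives along the flow can be bounded through the Gaussian number operator. The orbits are then smooth enough to be extrapolated over long steps.

### 1.1 Related Work

Integral representations of shallow networks go back to Barron [1993], Murata [1996] and Candès [1998]. They are normally used to turn regularity of a function into a small network. We argue in the opposite direction. The idea of testing ridge functions against components of high frequency or high degree comes from the depth separations of Eldan and Shamir [2016] and Daniely [2017]. Dogariu and Bruna [2026] proved width lower bounds for shallow approximations of the scores of particular distributions.

For diffusion sampling, Benton et al. [2024] obtained a nearly linear number of steps for general data. Xun and Price [2026] and Kou and Wang [2026] proved worst-case lower bounds. Dimension-free bounds are known for structured data such as approximate Gaussian mixtures [Li et al., 2025]. Gao et al. [2026] approximated the flow by residual networks, with bounds governed by an integrated Lipschitz constant.

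The closest work is that of Gatmiry, Chen and Salim [2026], from whom we take the idea of approximating the score along an orbit by a polynomial in time. Their step count is polylogarithmic in the accuracy but polynomial in the ratio of the data radius to the noise level. This ratio is of order $\sqrt m$ when the coordinates and the noise are of unit size. Here it is replaced by the logarithm of a ridgelet norm.

Our integrator is a stabilized exponential multistep method; compare Zhang and Chen [2023]. Rotating a Gaussian vector into an independent copy is the device of Maurey and Pisier [Pisier, 1986].

## 2 Preliminaries

The letters $C,c$ denote positive universal constants that may change between occurrences, and $C_b$ may depend on $b$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_{\rm op}$ for the operator norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|\cdot\|=\|\cdot\|_2$.

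### 2.1 Denoising Autoencoder

Let $X\sim\mu$ in $\mathbb R^m$ with $\mathbb E|X|^2<\infty$, and let $Z\sim\mathcal N(0,I)$ be independent of $X$. Let $p_\sigma$ be the density of $Y=X+\sigma Z$. The optimal DAE and the optimal noise predictor are

$$
\Phi_\sigma(y)=\mathbb E[X\mid Y=y],\qquad 
\zeta_\sigma(y)=\mathbb E[Z\mid Y=y]=\frac{y-\Phi_\sigma(y)}{\sigma}=-\sigma\nabla\log p_\sigma(y).
$$

We regard functions of $Y$ as functions of $(X,Z)$ and write $\partial$ for the gradient in $Z$. On functions of $Y$, $\partial=\sigma\nabla$. Completing the square gives

$$
\log\mathbb E[e^{v\cdot Z}\mid Y=y]=\tfrac12|v|^2+\log p_\sigma(y-\sigma v)-\log p_\sigma(y).
$$

Hence the conditional cumulants of $Z$ given $Y$ are

$$
\kappa_1=\zeta,\qquad \kappa_2=I-\partial\zeta=\nabla\Phi=:H,\qquad \kappa_n=(-\partial)^{n-1}\zeta\quad(n\ge3). \tag{1}
$$

In particular, $H$ is positive semidefinite. For unit vectors $a_1,\dots,a_n$ and $q\ge2$,

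$$
\|\kappa_n(a_1,\dots,a_n)\|_q\le (qn^3)^{n/2}. \tag{2}
$$

Indeed, the formula for a cumulant in terms of moments has coefficients of total absolute value at most $n^n$. By the Hölder and Jensen inequalities, each product of conditional moments has $L^q$ norm at most $\|Z_1\|_{qn}^n\le(qn)^{n/2}$.

### 2.2 Continuous Denoising Autoencoder

Put $\sigma=e^{-t}$ and consider

$$
\dot x_t=-\sigma\,\zeta_\sigma(x_t). \tag{3}
$$

The field is smooth. It has linear growth, because $e^{|\zeta|^2/2}\le(2\pi\sigma^2)^{-m/2}/p_\sigma$ by Jensen's inequality. By the heat equation, the flow carries the densities $p_\sigma$ into one another.

The *continuous DAE* $\varphi$ is the flow map from $\sigma_{\max}$ to $\sigma_{\min}$. In the time variable $(\sigma_{\max}^2-\sigma^2)/2$, it is the flow of Sonoda and Murata for the input distribution $p_{\sigma_{\max}}$. We write

$$
S=1+\log(\sigma_{\max}/\sigma_{\min}),
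$$

and denote by $D$ the time derivative along (3).

### 2.3 Shallow Denoising Autoencoder

Let $B\ge3$ and $0<\varepsilon\le1/2$. A *unit* is a map $u:\mathbb R^m\to\mathbb R^m$ that depends on its argument through at most $\log B$ linear forms. In particular, every ridge function is a unit. A *shallow network* is a map

$$
g=g_0+\int u_\omega\,d\nu(\omega),\qquad g_0\text{ affine},\qquad \int\|u_\omega(Y)\|\,d\nu<\infty,
$$

where $\nu$ is a positive measure. Its *cost* is $\sigma^{-1}\int\|u_\omega(Y)-\mathbb E[u_\omega(Y)\mid X]\|\,d\nu$.

We say that a map $g$ has *accuracy* $\varepsilon$ if

$$
\|g(Y)-\Phi_\sigma(Y)\|\le\sigma\varepsilon.
$$

Equivalently, its denoising loss exceeds the optimum by at most $\sigma^2\varepsilon^2$. The DAE $\Phi_\sigma$ is **$(B,\varepsilon)$-shallow** if some shallow network of cost at most $B$ has accuracy $\varepsilon$.

The main example is a finite or infinite network with a 1-Lipschitz activation $\eta$, such as ReLU:

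$$
g(y)=\int c(a,b)\,\eta(a\cdot y-b)\,d\nu(a,b).
$$

By the Gaussian Poincaré inequality, its cost is at most its *ridgelet norm* $\int|c||a|\,d\nu$.

Two other examples follow from $\|a\cdot\zeta\|\le1$ for unit vectors $a$.

- If $X$ has independent coordinates in some orthonormal basis, then $\Phi_\sigma$ is $(3m,\varepsilon)$-shallow for all $\sigma$ and $\varepsilon$.
- If each $\zeta_i$ is within $\varepsilon/\sqrt m$ in $L^2$ of a function of $n$ coordinates, then $\Phi_\sigma$ is $(\max(3m,e^n),\varepsilon)$-shallow. This covers accurate convolutional denoisers with receptive field of size $n$.

### 2.4 Degree in the Noise

Expand $F\in L^2(X,Z)$ as $\sum_nF_n$, where $F_n$ is a combination of Hermite polynomials of total degree $n$ in $Z$, with coefficients depending on $X$. Put $\Pi_{>k}F=\sum_{n>k}F_n$. For a unit vector $a$, define $\Pi^a_{>k}$ in the same way, counting only the degree in $a\cdot Z$.

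The number operator $N=Z\cdot\partial-\partial\cdot\partial$ is self-adjoint and satisfies $NF_n=nF_n$. We use two standard facts [Nualart, 2006, Ch. 1]:

$$
\|\partial^jF\|^2=\sum_n n(n-1)\cdots(n-j+1)\|F_n\|^2, \tag{4}
$$

$$
\|Z\cdot v-\partial\cdot v\|^2\le\|v\|^2+\langle v,Nv\rangle\quad\text{for vector fields }v. \tag{5}
$$

Identity (4) also holds in a single direction. We differentiate only smooth functions whose derivatives have moments of all orders, so no question of domains arises.

## 3 A Shallow Denoising Autoencoder Has Low Degree in the Noise

We begin with a property of every optimal DAE.

**Lemma 3.1.** For every $\mu$, $\sigma$, unit vector $a$ and $k>0$,

$$
\|\Pi^a_{>k}\zeta\|\le C\sqrt m\,e^{-ck^{1/3}}.
$$

**Proof.** Since $\|\zeta\|\le\sqrt m$, we may assume that $k$ is large. For $2\le j\le k/2$, formulas (1), (2) and (4) give

$$
\|\Pi^a_{>k}\zeta_i\|^2\le(k/2)^{-j}\|\partial_a^j\zeta_i\|^2\le(k/2)^{-j}\big(2(j+1)^3\big)^{j+1}.
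$$

With $j+1=\lfloor(k/16)^{1/3}\rfloor$, the right side is at most $4^{-j}k$. Sum over $i$. ∎

Low degree in each direction does not imply low total degree, as the product $Z_1\cdots Z_m$ suggests. A shallow approximation closes this gap.

**Theorem 3.2.** If $\Phi_\sigma$ is $(B,\varepsilon)$-shallow, then

$$
\|\Pi_{>k}\zeta\|\le2\varepsilon\qquad\text{for }k=\lceil C\log^4(mB/\varepsilon)\rceil. \tag{6}
$$

**Proof.** Let $F=\Pi_{>k}\zeta$. Affine functions of $Y$ have degree at most one, so $F=-\Pi_{>k}\Phi/\sigma$. Replacing $\Phi$ by its approximation gives

$$
\|F\|^2=-\sigma^{-1}\langle F,\Phi\rangle\le\varepsilon\|F\|+\sigma^{-1}\int\big|\langle\zeta,\Pi_{>k}u_\omega\rangle\big|\,d\nu.
$$

Fix a unit $u$, and let $a_1,\dots,a_n$ be an orthonormal basis of the span of its linear forms. Thus $n\le\min(m,\log B)$. The Hermite expansion of $\Pi_{>k}u$ involves only $a_1\cdot Z,\dots,a_n\cdot Z$, and each of its terms has degree above $k/n$ in at least one of these variables. Therefore

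$$
|\langle\zeta,\Pi_{>k}u\rangle|
\le\Big(\sum_{j\le n}\|\Pi^{a_j}_{>k/n}\zeta\|^2\Big)^{1/2}\|\Pi_{>k}u\|
\le Cm\,e^{-c(k/\log B)^{1/3}}\,\|u-\mathbb E[u\mid X]\|.
$$

Integrating and using the choice of $k$, we obtain $\|F\|^2\le\varepsilon\|F\|+\varepsilon^2$, which implies (6). ∎

## 4 Low Degree Controls the Orbits

We call a polynomial in the variables $Z_i$ and $\partial^\alpha\zeta_i$ an *expression*. The variable $Z_i$ has weight $1$, and $\partial^\alpha\zeta_i$ has weight $|\alpha|+1$. Weights add within a monomial. The *weight* of an expression is the largest weight of its monomials, and its *size* is the sum of the absolute values of its coefficients.

Low degree passes from $\zeta$ to all expressions. See Appendix A for the proof.

**Lemma 4.1.** Let $k\ge1$ be an integer, and suppose that $\|\Pi_{>k}\zeta\|\le2\varepsilon$. Then every expression $F$ of weight at most $n$ satisfies

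$$
\|NF\|\le36n^2k^2\|F\|+(2mn)^{Cn}\operatorname{size}(F)\,\varepsilon^{1/8}.
$$

**Theorem 4.2.** Let $r\ge1$ be an integer. Suppose that $\Phi_\sigma$ is $(B,\varepsilon)$-shallow with $\varepsilon\le(2mr)^{-Cr}$, and put $G=C\log^{11}(mB/\varepsilon)$. Then, at this noise level,

$$
\mathbb E|H|_{\rm op}^r\le mG^r, \tag{7}
$$

$$
\|D^r\zeta\|\le\sqrt m\,G^r. \tag{8}
$$

A network of ridgelet norm $B$ can have slope $B$. By (7), the optimal DAE that it approximates typically has slope only about $m^{1/r}G$. In (8), the polynomial factor in $m$ appears once, rather than once per derivative.

**Proof.** Take $k$ from (6), and put $K=36(2r+1)^2k^2$. Since $r\le\log(1/\varepsilon)$, we may assume that $G\ge4r(K+1)$.

Let $v$ be a vector field that depends only on $Y$. Then $\partial\cdot v$ also depends only on $Y$, so by (1),

$$
v^\top Hv=\operatorname{Var}(Z\cdot v-\partial\cdot v\mid Y).
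$$

Taking expectations and using (5),

$$
\mathbb E\,v^\top Hv\le\|v\|^2+\langle v,Nv\rangle.
$$

Apply this to each column of $H^r$ and sum. The entries of $H^r$ have weight at most $2r$ and size at most $(2m)^r$. By (2), their norms are at most $(2mr)^{Cr}$. Lemma 4.1 and the assumption on $\varepsilon$ therefore give

$$
\mathbb E\operatorname{tr}H^{2r+1}\le(K+1)\,\mathbb E\operatorname{tr}H^{2r}+1.
$$

For $x\ge0$ we have $(K+1)x^{2r}\le\frac12x^{2r+1}+\frac12(2K+2)^{2r+1}$. Applying this to the eigenvalues yields

$$
\mathbb E\operatorname{tr}H^{2r+1}\le m(2K+2)^{2r+1}+2\le mG^{2r+1}.
$$

Jensen's inequality gives (7). Inequality (8) is proved in Appendix B. ∎

## 5 Compression of the Continuous Denoising Autoencoder

Fix noise levels $\sigma_0>\dots>\sigma_L$, approximations $g_j$ of $\Phi_{\sigma_j}$, scalars $b_{lj}$ and small shifts $s_j\in\mathbb R^m$. Given an input $\hat x_0$, define

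$$
\hat w_j=\frac1{\sigma_j}\Big(\hat x_j-\frac{g_j(\hat x_j+s_j)+g_j(\hat x_j-s_j)}2\Big),\qquad
\hat x_{l+1}=\hat x_l-\sum_{j\le l}b_{lj}\hat w_j. \tag{9}
$$

If each $g_j$ has one hidden layer, then (9) is a network with $L$ hidden layers and linear skip connections. Each hidden layer consists of two copies of that of $g_j$.

### 5.1 Polylogarithmic Depth Reproduces the Map

**Theorem 5.1.** Let $b\ge1$, $B\ge3$ and $0<\delta\le1/2$. Suppose that $\Phi_\sigma$ is $\big(\exp(\log^b(B/\varepsilon)),\varepsilon\big)$-shallow for all $\sigma\in[\sigma_{\min},\sigma_{\max}]$ and all $\varepsilon\in(0,1/2]$. Put $\lambda=S\log(mB/\delta)$.

Then there is a network (9) with $L\le\lambda^{C_b}$ such that, for $\hat x_0\sim p_{\sigma_{\max}}$,

$$
\mathbb P\big(|\hat x_L-\varphi(\hat x_0)|>\delta\sigma_{\min}\big)\le\delta.
$$

The maps $g_j$ can be chosen among the assumed shallow networks, with cost at most $\exp(\lambda^{C_b})$. Alternatively, one can take $g_j=\Phi_{\sigma_j}$.

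The hypothesis includes costs polynomial in $m/\varepsilon$. If every DAE has an exact representation of ridgelet norm at most $B$, then the compressed network is built from layers of that same norm.

### 5.2 Polynomial Accuracy Reproduces the Distribution

A trained network has only one accuracy. The next theorem needs no more.

**Theorem 5.2.** Let $r\ge1$ be an integer, let $0<\delta\le1/2$, and put $M=\max(3,m,1/\delta,S,\log B)$. Let $\varepsilon\le M^{-Cr}$. Suppose that, for all $\sigma\in[\sigma_{\min},\sigma_{\max}]$, the DAE $\Phi_\sigma$ is $(B,\varepsilon)$-shallow and we can evaluate a map $g_\sigma$ of accuracy $\varepsilon$.

Then a randomized algorithm turns a sample of $p_{\sigma_{\max}}$ into a sample whose law is within total variation $\delta$ of $p_{\sigma_{\min}}$, using at most

$$
S\,M^{1/r}\log^C(MB)
$$

evaluations. The algorithm uses only the stated parameters and the values of $g_\sigma$.

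When $g_\sigma$ is itself a shallow network of cost at most $B$, its accuracy implies the shallowness hypothesis. If $\sigma_{\max}\ge\|X\|/\delta$, the input can be replaced by Gaussian noise at an additional error of at most $\delta$.

### 5.3 Extrapolation Along an Orbit

Both theorems follow from Theorem 4.2 and the next lemma. The lemma is proved in Appendix C and the theorems in Appendix D.

**Lemma 5.3.** Let $r\ge1$ be an integer, $G,\Lambda\ge1$ and $0<\beta\le1/2$. Suppose that, throughout a time interval of length $T$,

$$
\|D^r\zeta\|\le\sqrt m\,G^r,\qquad \mathbb P(|H|_{\rm op}>\Lambda)\le\beta.
$$

Put $\theta=c\beta e^{-2\Lambda T}/m$. There are noise levels spanning the interval and coefficients $b_{lj}$, determined by the interval and these parameters, with

$$
L\le Cr^2\big(TG\,\theta^{-6/r}+\log(1/\theta)\big),
$$

for which the following holds. Let the $g_j$ have accuracy $\theta^6$. Let $s_j=\sigma_j\theta^4\xi_j$, where $\xi_0,\dots,\xi_L$ are independent standard Gaussian vectors, and let $\hat x_0\sim p_{\sigma_0}$ be independent of them. Then:

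1. With probability at least $1-CL\beta$, the point $\hat x_L$ is within $\sigma_L\beta\theta^4$ of the endpoint of the orbit of (3) started at $\hat x_0$.
2. The law of $\hat x_L+s_L$ is within total variation $CL\beta$ of $p_{\sigma_L}$.

## 6 Discussions

We combined two descriptions of a DAE, as a conditional expectation and as a ridgelet integral. The first gives smoothness in each fixed direction, and the second turns this into low total degree (Theorem 3.2). Low degree then bounds the Jacobian and the higher derivatives of the orbits (Theorem 4.2).

*What can a shallow layer represent?* At moderate norm, it can represent only denoisers that respond gently to the noise. Read in reverse, (7) is a general lower bound. Fix $a,b>0$, and suppose that $|H|_{\rm op}\ge m^a$ with probability at least $m^{-b}$. Taking $r=\lceil2(1+b)/a\rceil$ shows that, for large $m$, the accuracy $(2mr)^{-Cr}$ requires $B\ge\exp(cm^{a/22})$.

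*How much depth is useful?* When the layers have polynomial ridgelet norm and the noise range is polynomial, infinitely many layers do no more on typical inputs than polylogarithmically many. In this model, a flow that needs polynomial depth must contain a layer that is already expensive for shallow networks.

The results have several limits. The exponents of the logarithms are large, and we do not reduce the depth to a constant. Our layers are the velocity fields of the continuous DAE; we make no claim about finite stacks in which each DAE is retrained on the previous output. At a fixed inverse-polynomial accuracy, we obtain a small power of $m$ rather than a polylogarithm. Finally, Theorem 3.2 depends on each unit seeing few directions, and we do not know whether it extends to two fully connected hidden layers.

## A Proof of Lemma 4.1

Write $Q$ for a quantity of the form $(2mn)^{Cn}$.

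**Crude bounds.** By (1) and (2), a variable of weight $j\le n$ has $L^{6n}$ norm at most $(Cn)^{2j}$. By Hölder's inequality, a monomial of weight at most $n$ has $L^6$ norm at most $Q$.

On expressions of weight at most $n$, the operator $N$ raises the weight by at most $2$ and multiplies the size by at most $2mn^2$. Consequently,

$$
\|N^j\zeta_i\|\le Q\quad(j\le n),\qquad \|N^2F\|\le Q\operatorname{size}(F). \tag{10}
$$

**Single variables.** Let $f=\partial^\alpha\zeta_i$ with $|\alpha|=j<n$. By (4), the Cauchy–Schwarz inequality and (10),

$$
\|\Pi_{>k}f\|^2\le\sum_{l>k}l^j\|(\zeta_i)_l\|^2\le\|\Pi_{>k}\zeta_i\|\,\|N^j\zeta_i\|\le Q\varepsilon. \tag{11}
$$

For $f=Z_i$, the left side is zero.

**Products.** Hermite truncation has a large norm on $L^q$, so we use another truncation. Let $Z'$ be an independent copy of $Z$, and let $U_\phi$ act on functions of $(X,Z,Z')$ by rotating the pair $(Z,Z')$ through the angle $\phi$. It preserves products and all $L^q$ norms.

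We say that $f$ has *bandwidth* $R$ if $\phi\mapsto U_\phi f$ is a trigonometric polynomial of degree at most $R$. A polynomial of degree $k$ in $Z$ has bandwidth $k$, and bandwidths add under multiplication.

Let $V$ be the average of $U_\phi$ against the de la Vallée Poussin kernel of order $k$. It has norm at most $3$ on every $L^q$, fixes functions of bandwidth $k$, and produces functions of bandwidth $2k$ [DeVore and Lorentz, 1993]. For each variable $f$, inequality (11) and interpolation give

$$
\|f-Vf\|\le4\|\Pi_{>k}f\|\le Q\varepsilon^{1/2},\qquad
\|f-Vf\|_3\le\|f-Vf\|^{1/2}\|f-Vf\|_6^{1/2}\le Q\varepsilon^{1/4}.
$$

In a monomial, replace the factors $f$ by $Vf$ one at a time. At each step, the product of the other factors has $L^6$ norm at most $3^n(Cn)^{2n}$. Hence $F$ is within $Q\operatorname{size}(F)\varepsilon^{1/4}$ in $L^2$ of a function of bandwidth $R=2nk$.

**Return to the Hermite degree.** Mehler's formula gives

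$$
\langle F,U_\phi F\rangle=\sum_l\cos^l\phi\,\|F_l\|^2.
$$

Let $W_l$ be a sum of $l$ independent uniform signs, so that $\cos^l\phi=\mathbb Ee^{i\phi W_l}$. The squared distance from $F$ to the functions of bandwidth $R$ is then

$$
\sum_l\mathbb P(|W_l|>R)\|F_l\|^2.
$$

We have $\mathbb P(|W_l|\le R)\le(R+1)/\sqrt l\le1/2$ for $l>K:=36n^2k^2$. Thus $\|\Pi_{>K}F\|\le Q\operatorname{size}(F)\varepsilon^{1/4}$. Finally,

$$
\|NF\|\le K\|F\|+\|N\Pi_{>K}F\|\le K\|F\|+\|\Pi_{>K}F\|^{1/2}\|N^2F\|^{1/2},
$$

and (10) completes the proof. ∎

## B Proof of the Derivative Bound in Theorem 4.2

Let $P$ be conditional expectation given $Y=X+e^{-t}Z$. Let $d$ be the derivative in $t$ with $(X,Z)$ fixed. It commutes with $\partial$ and $N$, and $dZ=0$.

**Action on expressions.** The heat equation gives

$$
d\log p_\sigma(Y)=\partial\cdot\zeta-|\zeta|^2+Z\cdot\zeta.
$$

Since $\zeta=-\partial\log p_\sigma(Y)$, the operator $d$ maps expressions to expressions. Their moments are bounded uniformly in $t$ by (2), which justifies differentiation under expectations.

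The operator $P$ also maps expressions to expressions. In each monomial, it replaces the product of the $j$ factors $Z_i$ by a sum of products of the cumulants (1). This does not increase the weight, multiplies the size by at most $(2j)^j$, and leaves no factor $Z_i$.

**A commutation rule.** Let $F=f(t,Y)$, and let $\dot f$ be the partial derivative of $f$ in $t$. Then $dF=\dot f-Z\cdot\partial F$. Therefore

$$
DF=P\,dF,\qquad (d+N)F=\dot f-\partial\cdot\partial F\ \text{ is a function of }(t,Y). \tag{12}
$$

Now let $F$ be any expression. Applying (12) to $PF$ gives

$$
(I-P)(d+N)PF=0.
$$

Next put $R=(I-P)F$, and differentiate $\mathbb E[R\,\psi(Y)]=0$ for $\psi\in C_c^\infty$. By (12) and $PR=0$,

$$
0=\mathbb E[(dR)\psi]+\mathbb E[R\,d\psi]=\mathbb E[(dR)\psi]-\mathbb E[R\,N\psi]=\mathbb E[(dR-NR)\psi].
$$

Thus $P(d-N)(I-P)F=0$. Combining the two identities, we obtain

$$
dP=Pd-NP-PN+2PNP. \tag{13}
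$$

**Iteration.** By (12), $D^r\zeta_i=(Pd)^rPZ_i$. Use (13) to move every $d$ to the right, where it annihilates $Z_i$.

Since $P^2=P$, a word with $j$ letters $N$ needs at most $j+1$ letters $P$. Differentiating it produces words with $j+1$ letters $N$, whose coefficients have total absolute value at most $4(j+1)$. It follows that $D^r\zeta_i$ is a combination of words in $P$ and $N$ applied to $Z_i$. Each word has $r$ letters $N$, and the coefficients have total absolute value at most $4^rr!$.

Evaluate one word from right to left. Every intermediate expression has weight at most $2r+1$. Each $N$ creates at most one factor $Z_i$ in a monomial, and each $P$ removes all such factors. The applications of $P$ therefore multiply the size by at most $(2r+2)^{r+1}$ in total, and every intermediate size is at most $(2mr)^{Cr}$.

By Lemma 4.1 and the assumption on $\varepsilon$, every intermediate expression satisfies $\|NF\|\le K\|F\|+1$. Since $P$ is a contraction and $\|Z_i\|=1$, the value of the word has norm at most $(K+1)^r$. Hence

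$$
\|D^r\zeta_i\|\le\big(4r(K+1)\big)^r\le G^r.
$$

Summing the squares over $i$ proves (8). ∎

## C Proof of Lemma 5.3

### C.1 A Local Taylor Bound

Put $\bar Z=Z-\zeta$ and

$$
\Xi(y)=\mathbb E\big[|\bar Z|^3e^{|\bar Z|/\sqrt m}\mid Y=y\big].
$$

By convexity, $\mathbb E\,\Xi(Y)\le\mathbb E\big[|2Z|^3e^{2|Z|/\sqrt m}\big]\le Cm^{3/2}$.

Let $|v|\le m^{-1/2}$. Up to a translation, the conditional law of $Z$ at $y+\sigma v$ is its conditional law at $y$ tilted by $e^{-v\cdot\bar Z}$. The normalizing constant is at least $1$ by Jensen's inequality. The third absolute central moment of the tilted law is therefore at most $8\Xi(y)$. By (1) and Taylor's formula,

$$
\big|\zeta(y+\sigma v)-\zeta(y)-(I-H(y))v\big|\le4\Xi(y)|v|^2. \tag{14}
$$

### C.2 Nodes and Coefficients

Let the interval start at $t_0$, and put

$$
J=4r^2,\qquad h=\frac{\theta^{6/r}}{2JG},\qquad h_*=\frac{\theta^6}{2JG}.
$$

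Define $t_{l+1}=t_l+h_l$, where $h_l=h_*$ for $l<J$ and $h_l=\min(h,(t_l-t_0)/J)$ for $l\ge J$. Move the last node back to $t_0+T$, and put $\sigma_l=e^{-t_l}$.

The sequence $h_l$ is nondecreasing, and for $l\ge J$ it grows by the factor $1+1/J$ until it reaches $h$. Hence

$$
L\le J+2J\log(h/h_*)+T/h+2,
$$

which gives the stated bound.

For $l<J$, set $b_{lj}=0$. For $l\ge J$, let $I_l=[t_l-Jh_l,t_{l+1}]$. Every point of $I_l$ is within $h_l$ of a node $t_j\in I_l$ with $j\le l$. For a polynomial $q$ of degree below $r$, the Markov brothers' inequality states that $\sup_{I_l}|q'|\le2r^2|I_l|^{-1}\sup_{I_l}|q|$. It follows that

$$
\sup_{I_l}|q|\le2\max\{|q(t_j)|:t_j\in I_l,\ j\le l\}.
$$

By the Hahn–Banach theorem, there are coefficients supported on these nodes such that, for all such $q$,

$$
\sum_jb_{lj}\,q(t_j)=\int_{t_l}^{t_{l+1}}e^{-t}q(t)\,dt,\qquad \sum_j|b_{lj}|\le2(\sigma_l-\sigma_{l+1}). \tag{15}
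$$

### C.3 Exceptional Events

Let $x_t$ be the exact orbit started at $\hat x_0$. Put

$$
w(t)=\zeta_{e^{-t}}(x_t),\qquad e_j=|\hat x_j-x_{t_j}|/\sigma_j.
$$

At each time, $x_t$ has the law of $Y$. By the hypotheses and Markov's inequality, the following bounds hold outside an event of probability $CL\beta$.

- At every node, $|H(x_{t_j})|_{\rm op}\le\Lambda$, $\ \Xi(x_{t_j})\le Cm^{3/2}/\beta$ and $|\xi_j|^2\le m/\beta$.
- For every $l\ge J$, $\ \int_{I_l}|w^{(r)}|\le|I_l|\sqrt m\,G^r/\beta$.
- The integral of $|w|$ over the first $\min(J,L)$ steps is at most $Jh_*\sqrt m/\beta$.

Let $A_j$ be the set on which $|g_j-\Phi_{\sigma_j}|>\sigma_j\theta^6/\beta$. Then $p_{\sigma_j}(A_j)\le\beta$. We use two comparisons in total variation.

First, the laws of $x_{t_j}\pm s_j$ are within $\sqrt m\,\theta^8\le\beta$ of $p_{\sigma_j}$. This follows from Pinsker's inequality for Gaussians with covariances $I$ and $(1+\theta^8)I$.

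Second, $s_j$ is independent of $(\hat x_j,x_{t_j})$. Conditionally on this pair, if $e_j\le\beta\theta^4$, then the laws of $\hat x_j\pm s_j$ and $x_{t_j}\pm s_j$ are within $\beta$ of each other.

Consequently, for either sign,

$$
\mathbb P\big(e_j\le\beta\theta^4\text{ and }\hat x_j\pm s_j\in A_j\big)\le3\beta.
$$

We exclude these events too. The total excluded probability is at most $CL\beta$.

### C.4 Propagation of the Error

Work on the remaining event, and put $\Delta=C\sqrt m\,\theta^6/\beta$. We prove by induction that $e_j\le\beta\theta^4$.

Suppose that this holds at the node $j$. The two evaluation points are $x_{t_j}+\sigma_jv_\pm$, where

$$
|v_\pm|\le2\theta^4\sqrt{m/\beta}\le m^{-1/2}.
$$

They lie outside $A_j$. Average (14) over the two points. The shifts cancel in the linear term, and $|I-H|_{\rm op}\le\Lambda$. Since $\theta\le\beta/m$,

$$
|\hat w_j-w(t_j)|\le\Lambda e_j+\frac{Cm^{5/2}\theta^8}{\beta^2}+\frac{\theta^6}\beta\le\Lambda e_j+\Delta. \tag{16}
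$$

On $I_l$, Taylor's formula approximates $w$ by a polynomial of degree below $r$, with error at most

$$
|I_l|^{r-1}\int_{I_l}|w^{(r)}|\le(2JhG)^r\sqrt m/\beta\le\Delta.
$$

By (15), the quadrature error for $w$ in step $l$ is at most $3(\sigma_l-\sigma_{l+1})\Delta$.

Write $E_l=\max_{j\le l}e_j$ and $\tau_l=t_{l+1}-t_l$. During the first $J$ steps the network does not move, so $E_l\le2Jh_*\sqrt m/\beta\le\Delta$. For later steps, (15), (16) and $\sigma_l-\sigma_{l+1}\le\tau_l\sigma_l$ give

$$
E_{l+1}\le e^{\tau_l}\big(E_l+2\tau_l\Lambda E_l+5\tau_l\Delta\big).
$$

Thus $E_{l+1}+3\Delta\le e^{3\Lambda\tau_l}(E_l+3\Delta)$, and so

$$
E_{l+1}\le4\Delta e^{3\Lambda T}\le\beta\theta^4,
$$

provided that the constant $c$ in $\theta$ is small enough. This closes the induction and proves assertion 1.

Assertion 2 follows from assertion 1 and the two comparisons in Appendix C.3, applied at $j=L$. ∎

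## D Proofs of the Compression Theorems

### D.1 Proof of Theorem 5.1

Since $\lambda\ge\log6>1$, we may enlarge $\lambda$ to exceed any constant depending on $b$, at the price of changing $C_b$. Put $\beta=e^{-\lambda^2}$.

For any integer $r$, apply Theorem 4.2 with $\varepsilon=(2mr)^{-Cr}$. By the hypothesis, (7) and (8) hold at all noise levels with a constant

$$
G(r)\le(r\lambda)^{C_b}.
$$

We use this twice. First take $r_1=\lceil2\lambda^2\rceil$ and $\Lambda=eG(r_1)\le\lambda^{C_b}$. By (7),

$$
\mathbb P(|H|_{\rm op}>\Lambda)\le me^{-r_1}\le\beta.
$$

With $T=S-1$, this fixes $\theta$ in Lemma 5.3, and $\log(1/\theta)\le\lambda^{C_b}$.

Next take $r_2=\lceil\log(1/\theta)\rceil$, and use (8) with $G(r_2)\le\lambda^{C_b}$. Since $\theta^{-6/r_2}\le e^6$, Lemma 5.3 gives $L\le\lambda^{C_b}$.

The failure probability is at most $CL\beta\le e^{-\lambda}\le\delta$, and otherwise the error is at most $\delta\sigma_{\min}$. The required accuracy $\theta^6$ is attained by the exact DAEs, and also by the assumed networks at cost at most $\exp(\lambda^{C_b})$. By Fubini's theorem, some fixed choice of the shifts achieves the same failure probability. ∎

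### D.2 Proof of Theorem 5.2

By changing the constants, we may assume that $M$ exceeds a large universal constant. Put

$$
r'=200\min(r,\lceil\log M\rceil).
$$

The hypothesis implies shallowness at the accuracy $(2mr')^{-Cr'}$ required by Theorem 4.2. That theorem gives (7) and (8) of order $r'$, with

$$
G\le C(\log B+\log^2M)^{11}\le M^{12}.
$$

Take $\beta=M^{-17}$ and $\Lambda=GM^{18/r'}$. Then $\mathbb P(|H|_{\rm op}>\Lambda)\le\beta$ by (7).

Divide the time range into at most $S\Lambda$ intervals of length at most $1/\Lambda$. On each interval $\theta\ge M^{-19}$, so the maps $g_\sigma$ have the accuracy required by Lemma 5.3. Run (9) on the intervals in turn, with fresh shifts, and add $s_L$ at the end of each. The total number of steps satisfies

$$
L_{\rm tot}\le CS\Lambda r'^2\big(M^{114/r'}+\log M\big)\le CSGr'^2M^{132/r'}\log M.
$$

Each step makes two evaluations, and $M^{132/r'}\le\max(M^{1/r},e)$. This gives the stated count. Since $r'\ge200$, we also have $L_{\rm tot}\le M^{15}$.

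Each interval defines a Markov kernel, and Markov kernels do not increase total variation distance. The errors in assertion 2 of Lemma 5.3 therefore add up to at most

$$
CL_{\rm tot}\beta\le CM^{-2}\le\delta.\qquad∎
$$
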